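# gCEI Need Not Reach the Rate-Optimal Allocation: A Disproof and a Repair

Claude

*Autonomous unpublished manuscript*

Avci, Nelson, Song, and Wächter [2023] state that their gCEI ranking and selection procedure converges almost surely to the rate-optimal allocation of Glynn and Juneja whenever outputs are independent and normal and the best system is unique. We show that this theorem is false, so no proof of it at full strength exists. Under the same assumptions, with known or estimated variances, serial gCEI converges to that allocation if and only if all inferior systems have the same mean. Otherwise, the best system's share of the replications eventually stays below its optimal value by a fixed margin. The failure extends to the synchronous credit procedure, and to the asynchronous one when execution times are independent of outputs. We then replace one test in gCEI by a safeguarded form of the balance test of Chen and Ryzhov. For this modified rule, a short pathwise argument gives convergence under the original assumptions, for the serial procedure and both credit procedures.

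Additional Key Words and Phrases: Ranking & selection, expected improvement, rate-optimal allocation

## 1 INTRODUCTION

A **ranking and selection (R&S)** procedure divides simulation replications among finitely many systems in order to find the one with the largest mean. Glynn and Juneja [2004] identify the static division under which the probability of a wrong selection decays fastest. This allocation depends on unknown parameters, and convergence to it has become a common benchmark for adaptive procedures. Our results concern this benchmark only. Meeting it does not by itself give an adaptive procedure an exponentially small error probability [Li and Wan 2026].

Several procedures meet the benchmark by enforcing one of the optimality conditions directly. The mCEI procedure of Chen and Ryzhov [2019] uses a sum-of-squares balance test to decide whether to simulate the sample-best system. If not, it picks a competitor by the **complete expected improvement (CEI)** of Salemi et al. [2019]. Chen and Ryzhov [2023] and Bandyopadhyay et al. [2024] extend balancing beyond normal outputs, the latter through a fluid analysis that also yields sample-complexity bounds.

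The **gradient-based CEI (gCEI)** procedure of Avci et al. [2021] has no balance test and compares derivatives of CEI instead. Theorem 1 of Avci et al. [2023] asserts that it nevertheless converges to the rate-optimal allocation. Their Theorem 3 and Corollaries 1, 2, and 4 assert the same for its parallel versions.

This article began as an attempt to simplify the proof of that theorem. *The theorem is false as stated.* It fails, for example, for three systems with means 0, 1, 2 and known unit variances. We know of no earlier report of this. For independent normal outputs and a unique best system, we prove two things in its place:

- Serial gCEI converges to the rate-optimal allocation exactly when all inferior means are equal.
- After one test is changed, convergence holds for every configuration of means, including with estimated variances and pending replications.

The changed test is essentially that of mCEI, and we claim no novelty for it. Its convergence proof uses the principle that an over-sampled system stops being sampled, which appears in Russo [2020] and Qin et al. [2017]. You et al. [2023] and Jourdan et al. [2023, Lemma 62] apply the principle, as we do, to counts divided by the count of the best system. The equal-means case uses a standard drift argument in the style of Meyn and Tweedie [2009]. No result of Avci et al. [2023] is used in the proofs.

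Section 2 fixes notation. Section 3 states the serial results and locates the error in the published proof. Section 4 treats parallel environments, and Section 5 concludes. The appendices contain the proofs.

## 2 PRELIMINARIES

There are $k\ge2$ systems. All outputs are independent, and those of system $i$ are $\mathrm N(\mu_i,\sigma_i^2)$ with $0<\sigma_i<\infty$. Throughout,
$$\mu_1\le\dots\le\mu_{k-1}<\mu_k .$$
We call the systems $j<k$ *inferior* and write $\Delta_j=\mu_k-\mu_j$.

At iteration $t$, system $x(t)$ is assigned one replication. Let $r_i(t)$ count the replications assigned to $i$ before iteration $t$, and put
$$\alpha_i(t)=r_i(t)/t,\qquad \rho_j(t)=r_j(t)/r_k(t).$$
Let $\bar Y_i(t)$ be the sample mean of the outputs obtained from system $i$. We treat two cases together: $s_i^2(t)=\sigma_i^2$ for all $i$ (*known variances*), or $s_i^2(t)$ is the sample variance for all $i$ (*estimated variances*). A finite initial stage makes these statistics well defined, and the procedure is never stopped. We often omit the argument $t$.

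The rate-optimal allocation $\boldsymbol\alpha^*$ is the unique positive probability vector for which $\Delta_j^2/(\sigma_j^2/\alpha_j^*+\sigma_k^2/\alpha_k^*)$ is the same for all $j<k$ and $\sum_{j<k}(\alpha_j^*/\sigma_j)^2=(\alpha_k^*/\sigma_k)^2$ [Glynn and Juneja 2004]. Set $\rho_j^*=\alpha_j^*/\alpha_k^*$ and
$$h_j(y)=\frac{\Delta_j^2\,y}{\sigma_j^2+\sigma_k^2\,y},\qquad y\ge0 .$$
Each $h_j$ is continuous and strictly increasing. For some $h^*>0$, the two conditions read
$$h_j(\rho_j^*)=h^*\quad\text{for all } j<k, \tag{1}$$
$$\sum_{j<k}(\sigma_k\rho_j^*/\sigma_j)^2=1. \tag{2}$$
Since $\alpha_k=1/(1+\sum_{j<k}\rho_j)$, we have $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$ if and only if $\boldsymbol\rho(t)\to\boldsymbol\rho^*$.

Besides the ordinary strong law of large numbers, we use the *martingale strong law*: the sum of $n$ martingale differences with uniformly bounded second moments is $o(n)$ almost surely [Hall and Heyde 1980, Theorem 2.18].

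## 3 SERIAL COMPUTING ENVIRONMENT

In this section, each output is obtained before the next decision is made.

### 3.1 gCEI Acquisition Function

Let $b$ be the sample-best system. For $i\ne b$, define
$$\lambda_i=\frac{s_i^2}{r_i}+\frac{s_b^2}{r_b},\qquad
D_i=\frac{s_i^2}{2r_i^2\sqrt{\lambda_i}}\,\phi\!\left(\frac{\bar Y_i-\bar Y_b}{\sqrt{\lambda_i}}\right),\qquad
q_i=\frac{(r_i/s_i)^2}{(r_b/s_b)^2},$$
where $\phi$ is the standard normal density. In the notation of Avci et al. [2023], $\partial\mathrm{CEI}_i/\partial r_i=-D_i$ and $\partial\mathrm{CEI}_i/\partial r_b=-q_iD_i$. Let $g$ maximize $D_i$ over $i\neq b$. The gCEI procedure simulates $b$ if
$$\sum_{i\ne b}q_iD_i\ge D_g, \tag{3}$$
and simulates $g$ otherwise. This is their condition (3) multiplied by $-1$.

**Theorem 1.** *Consider serial gCEI in the model of Section 2, with known or estimated variances.*

*(a) If $\mu_1<\mu_{k-1}$, there is a nonrandom $\eta>0$ such that*
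$$\limsup_{t\to\infty}\alpha_k(t)\le(1-\eta)\,\alpha_k^*\quad\text{almost surely.}$$
*In particular, $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$ has probability zero.*

*(b) If $\mu_1=\dots=\mu_{k-1}$, which includes the case $k=2$, then $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$ almost surely.*

### 3.2 Balanced gCEI Acquisition Function

*Balanced gCEI* uses the same two candidates. It simulates $b$ if
$$\sum_{i\ne b}q_i\ge1\quad\text{and}\quad r_b\le r_g^2, \tag{4}$$
and simulates $g$ otherwise. The first inequality is the mCEI test, apart from the handling of equality. The second is a safeguard that makes it easy to show that every system is simulated infinitely often, even when inferior means are tied.

**Theorem 2.** *In the model of Section 2, with known or estimated variances, serial balanced gCEI satisfies $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$ almost surely.*

It follows that the safeguard affects only finitely many decisions.

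### 3.3 Insights on gCEI

When $b=k$, test (3) can be rewritten as
$$\sum_{j<k}q_j\left(1-\frac{D_j}{D_g}\right)\le\sum_{j<k}q_j-1. \tag{5}$$
Suppose that $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$. By (2), the $q_j$ have positive limits that sum to one. The right side of (5) then tends to zero, while each term on the left is nonnegative. So system $k$ can be chosen only when all the ratios $D_i/D_j$ are nearly one.

However, one new output moves a sample mean by order $1/t$, and the exponent in $D_j$ magnifies that change by order $t$. Unless all inferior means are equal, every output therefore multiplies some ratio $D_i/D_j$ by a nondegenerate random factor. Near-equality has vanishing frequency, which forces $\alpha_k(t)\to0$, a contradiction. Appendix B.2 makes this argument precise.

The published proof breaks in the step from Equation (9) to Equation (10) of Avci et al. [2023]. There, equality of the limiting rates is used to conclude that an exponential factor tends to one. Equal rates make the exponent $o(t)$, whereas the step needs it to be $o(1)$.

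Avci et al. [2023] observe that gCEI tends to give the best system fewer replications than mCEI does, which agrees with Theorem 1(a). The margin $\eta$ may be small, so finite experiments can still appear to converge.

## 4 PARALLEL ENVIRONMENTS

With $p$ processors, the credit procedures of Avci et al. [2023] make decisions while up to $p-1$ replications are pending. Pending replications count toward $r_i$, whereas $\bar Y_i$ and $s_i$ use only obtained outputs. The synchronous version collects outputs in batches of $p$. The asynchronous version collects each output when it finishes.

**Theorem 3.** *Fix $p\ge1$ and consider either credit procedure in the model of Section 2, with known or estimated variances.*

*(a) Suppose that $\mu_1<\mu_{k-1}$ and, in the asynchronous case, that the execution times are independent of the outputs. With gCEI, the conclusion of Theorem 1(a) holds.*

*(b) With balanced gCEI, $\boldsymbol\alpha(t)\to\boldsymbol\alpha^*$ almost surely.*

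Part (a) contradicts Theorem 3 and Corollaries 2 and 4 of Avci et al. [2023]. Their Corollary 1 fails as well, because caching with $p=1$ is serial gCEI. We do not examine their general results on transferring a serial limit by caching, or their speedup experiments.

## 5 CONCLUSION

For independent normal outputs with a unique best system, serial gCEI attains the rate-optimal allocation only when all inferior means coincide. Its test needs the competitors' gradients to agree in ratio, and sampling noise usually prevents this. Testing the balance condition directly removes that need and permits a short convergence proof.

We have not determined whether gCEI converges to some other allocation when the inferior means differ. Nor have we extended Theorem 1(b) to $p>1$ when $k\ge3$.

## APPENDICES

## A AUXILIARY RESULTS

This appendix covers both rules and every $p\ge1$. The serial environment is the case $p=1$.

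Fix a sample path on which each system's outputs are distinct and the strong law holds for the outputs and their squares. Almost every path qualifies. The largest of a system's first $n$ squared outputs is then $o(n)$, so omitting up to $p-1$ pending outputs changes no limit. Thus $(\bar Y_i,s_i)\to(\mu_i,\sigma_i)$ if $r_i\to\infty$. Otherwise $(\bar Y_i,s_i)$ is eventually constant, with $s_i>0$.

**Proposition A.1.** *Under either rule, $r_i(t)\to\infty$ for every $i$.*

*Proof.* Suppose that the set $U$ of systems with bounded counts is nonempty. For $i\ne b$, put $w_i=r_i^2D_i/s_i^2$, and define
$$D_b=\sum_{i\ne b}q_iD_i=\frac{s_b^2}{r_b^2}\sum_{i\ne b}w_i .$$
For $l\in\{i,b\}$ we have $w_i\le\lambda_i^{-1/2}\le\sqrt{r_l}/s_l$. Hence every system $l$ satisfies $D_l\le ks_lr_l^{-3/2}$, and $D_l\to0$ for $l\notin U$. Whenever $i$ or $b$ is in $U$, the quantity $\lambda_i$ is bounded away from zero and infinity, so $w_i$ is bounded away from zero. Hence $\liminf D_l>0$ for $l\in U$.

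The gCEI rule simulates a maximizer of $D_l$ over all systems, so eventually it always chooses from $U$. The balanced rule does too, as the following cases show for large $t$:

- If $b\notin U$, then $g\in U$ and $r_b>r_g^2$, so $g$ is chosen.
- If $b\in U$ and $g\notin U$, then (4) holds, so $b$ is chosen.
- Otherwise both candidates lie in $U$.

This contradicts the definition of $U$. □

Consequently all estimates converge to the true values, $b=k$ eventually, and $q_j=(1+o(1))(\sigma_k\rho_j/\sigma_j)^2$.

**Lemma A.2.** *Under either rule, the following hold.*

*(i) For $i\ne j$, the limit superior of $r_i(t)/r_j(t)$ is unchanged if $t$ is restricted to the iterations with $x(t)=i$.*

*(ii) Along any sequence of iterations on which $\boldsymbol\rho$ is bounded,*
$$-2\log D_j=r_k\,\bigl(h_j(\rho_j)+o(1)\bigr)\qquad(j<k).$$
*In particular, if $\boldsymbol\rho\to\bar{\boldsymbol\rho}$ along the sequence and $h_i(\bar\rho_i)>h_j(\bar\rho_j)$, then $D_i/D_j\to0$ along it.*

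*Proof.* (i) Let $\tau$ be the last iteration before $t$ with $x(\tau)=i$. Then $r_i(t)/r_j(t)\le(r_i(\tau)+1)/r_j(\tau)$, and both $\tau$ and $r_j(\tau)$ tend to infinity.

(ii) By definition,
$$\log D_j=-\frac{(\bar Y_k-\bar Y_j)^2}{2\lambda_j}+\log\frac{s_j^2}{r_j^2\sqrt{8\pi\lambda_j}}. \tag{6}$$
Since $r_k\lambda_j=s_j^2/\rho_j+s_k^2$, the first term is $-\tfrac12r_k(h_j(\rho_j)+o(1))$. The second is $O(\log r_k)$, because $1\le r_j=O(r_k)$. □

## B PROOFS

### B.1 Convergence of Balanced gCEI

*Proof of Theorems 2 and 3(b).* Suppose that, for some $i<k$ and $\epsilon>0$, infinitely many iterations have $x(t)=i$ and $\rho_i\ge\rho_i^*+\epsilon$. At all late such iterations, $g=i$ and $r_k\le r_i^2$, so (4) can fail only through $\sum_jq_j<1$. Along a subsequence, therefore, $\boldsymbol\rho\to\bar{\boldsymbol\rho}$ with
$$\sum_{j<k}(\sigma_k\bar\rho_j/\sigma_j)^2\le1,\qquad\bar\rho_i>\rho_i^* .$$
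By (2), some $j$ has $\bar\rho_j<\rho_j^*$. By (1), $h_i(\bar\rho_i)>h^*>h_j(\bar\rho_j)$, so $D_i/D_j\to0$. This contradicts $g=i$. Lemma A.2(i) now gives
$$\limsup_{t\to\infty}\rho_i(t)\le\rho_i^*\quad\text{for all }i<k. \tag{7}$$

At late iterations with $x(t)=k$, we have $\sum_jq_j\ge1$. Together with (2) and (7), this forces $\boldsymbol\rho\to\boldsymbol\rho^*$ along those iterations. Lemma A.2(i), applied to $r_k/r_j$, gives $\liminf_t\rho_j(t)\ge\rho_j^*$ for all $j<k$. Hence $\boldsymbol\rho(t)\to\boldsymbol\rho^*$. □

### B.2 Failure of gCEI

We first show that gCEI can err in only one direction.

**Proposition B.1.** *Under gCEI, for every $p\ge1$ and $j<k$, almost surely*
$$\rho_j^*\le\liminf_t\rho_j(t)\le\limsup_t\rho_j(t)\le\sigma_j/\sigma_k .$$

*Proof.* If $x(t)=j<k$ and $t$ is large, then (3) fails with $g=j$. Thus $q_j<1$, that is, $\rho_j<s_j/s_k$. Lemma A.2(i) gives the upper bound.

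Suppose that the lower bound fails for some $j$. By Lemma A.2(i), there is a sequence of iterations with $x(t)=k$ along which $\boldsymbol\rho\to\bar{\boldsymbol\rho}$ and the set $A=\{i<k:\bar\rho_i<\rho_i^*\}$ is nonempty. For $i\notin A$, (1) and Lemma A.2(ii) give $D_i/D_g\to0$. Dividing (3) by $D_g$ and taking limits yields
$$1\le\sum_{i\in A}(\sigma_k\bar\rho_i/\sigma_i)^2 .$$
By (2), the right side is less than one, a contradiction. □

Next we compute the effect of one output. Let $\kappa=0$ for known variances and $\kappa=1$ for estimated variances, and put
$$\psi(d,z)=dz-\tfrac12d^2+\tfrac12\kappa d^2(z^2-1).$$

**Lemma B.2.** *Consider a sequence of states indexed by $n\to\infty$. Suppose that each $r_i/n$ is bounded away from zero and infinity, the number of pending replications is bounded, and $(\bar Y_i,s_i)\to(\mu_i,\sigma_i)$ for all $i$. Add one replication of system $m$ with output $\mu_m+\sigma_mz$, where $z^2=o(n)$. Then, for $j<k$, the value $\log D_j$ changes by $\psi(d_j,z)+o(1)(1+z^2)$, where*
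$$d_j=\begin{cases}\ \ \,\Delta_j\sigma_j/(\lambda_jr_j),&m=j,\\ -\Delta_j\sigma_k/(\lambda_jr_k),&m=k,\\ \ \ \,0,&\text{otherwise.}\end{cases}$$

*Proof.* Adding an output $Y$ to $N$ earlier ones changes their mean by $(Y-\bar Y)/(N+1)$ and their sample variance by $(Y-\bar Y)^2/(N+1)-s^2/N$. Thus $r_m$, $\bar Y_m$, and $s_m^2$ change by
$$1,\qquad\frac{\sigma_mz}{r_m},\qquad\frac{\kappa\sigma_m^2(z^2-1)}{r_m},$$
the last two up to errors $o(1)(1+z^2)/r_m$. The second term of (6) changes by $o(1)$. On the segment between the old and new states, the partial derivatives of the first term in these three variables are, up to factors $1+o(1)$,
$$-\frac{d_j^2}{2},\qquad\frac{d_jr_m}{\sigma_m},\qquad\frac{d_j^2r_m}{2\sigma_m^2}.$$
Since $d_j$ is bounded, the mean value theorem gives the claim. □

List the outputs in the order obtained, using assignment order within a batch. Let $\mathcal G_n$ be generated by the first $n$ outputs, their systems, and the system $m$ of the next output. Under the assumptions of Theorem 3(a), the next output is $\mathrm N(\mu_m,\sigma_m^2)$ given $\mathcal G_n$. All indices below lie beyond the initial stage.

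Let $\mathbf N(n)$ be the vector of counts among the first $n$ outputs. Let $\theta_n$ consist of $\mathbf N(n)/n$ and the values $\bar Y_i,s_i$ computed from those outputs, and put $\theta^*=(\boldsymbol\alpha^*,\boldsymbol\mu,\boldsymbol\sigma)$. Define $E_n$ as the event that, with these estimates, either

- $k$ is not the unique sample-best system, or
- (3) holds with $\mathbf r=\mathbf N(n)+\mathbf e$ for some $\mathbf e\in\{0,\dots,p-1\}^k$.

A decision based on the first $n$ outputs can choose $k$ only if $E_n$ occurs. The probability $P_n=\mathbb P(E_{n+1}\mid\mathcal G_n)$ is a nonrandom function of $(n,\theta_n,m)$.

**Lemma B.3.** *Suppose that $\mu_1<\mu_{k-1}$. For each $\epsilon>0$, there is a nonrandom $\delta\in(0,1)$ such that $P_n\le\epsilon$ whenever $n\ge1/\delta$ and $\|\theta_n-\theta^*\|_\infty\le\delta$.*

*Proof.* Otherwise there is a deterministic sequence of states with $n\to\infty$, $\theta_n\to\theta^*$, a fixed $m$, and $P_n>\epsilon$. Along it, each $d_j$ has a limit $d_j^*$ that does not depend on $\mathbf e$.

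There are inferior systems $i,j$ with $d_i^*\ne d_j^*$. If $m<k$, take $i=m$ and any other inferior $j$, so that $d_i^*>0=d_j^*$. If $m=k$, then (1) gives $d_l^*=-\sigma_kh^*/\Delta_l$ for each $l<k$, and we take $i=1$ and $j=k-1$.

Pass to a subsequence on which, for each $\mathbf e$, the value of $\log(D_i/D_j)$ before the new output tends to some $L_{\mathbf e}\in[-\infty,\infty]$. Fix $z$ and let the new output be $\mu_m+\sigma_mz$. By Lemma B.2, the updated value tends to
$$L_{\mathbf e}+\psi(d_i^*,z)-\psi(d_j^*,z). \tag{8}$$
This is either infinite or a nonconstant polynomial in $z$ of degree at most two. It therefore vanishes for at most two values of $z$.

In the updated state, $k$ is eventually the unique sample-best system, and by (2) the $q_l$ have positive limits that sum to one. If (3) holds infinitely often for a given $\mathbf e$, then (5) forces $D_i/D_j\to1$ along those indices, so (8) vanishes. Hence, for all but finitely many $z$, the event $E_{n+1}$ eventually fails. Integrating against $\phi(z)\,dz$ gives $P_n\to0$ by bounded convergence, a contradiction. □

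*Proof of Theorems 1(a) and 3(a).* The decision at iteration $u$ uses the first $n$ outputs for some $n\in(u-p,u]$, so each $n$ serves at most $p$ decisions. Apply the martingale strong law to $\mathbb I(E_{n+1})-P_n$. Almost surely, uniformly over $\tau\le t$,
$$r_k(t)-r_k(\tau)\le p\sum_{n=\tau}^{t-1}\mathbb I(E_{n+1})+p^2=p\sum_{n=\tau}^{t-1}P_n+o(t). \tag{9}$$
Take $\delta$ from Lemma B.3 with $\epsilon=\alpha_k^*/(2p)$. Set $\eta=\delta/2$ and $a=(1-\eta)\alpha_k^*$, so that $p\epsilon\le a$.

If $\alpha_k(n)\ge a$, Proposition B.1 gives $\alpha_i(n)\ge(1-\eta)\alpha_i^*-o(1)$ for every $i$. Both allocations sum to one, so $\|\boldsymbol\alpha(n)-\boldsymbol\alpha^*\|_\infty\le\eta+o(1)$. Moreover, $\mathbf N(n)-\mathbf r(n)$ is bounded and the estimates converge. Hence there is a finite random $T\ge1$ such that
$$n\ge T\ \text{ and }\ \alpha_k(n)\ge a\quad\Longrightarrow\quad P_n\le\epsilon .$$

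For $t>T$, let $\tau$ be the smallest integer in $[T,t]$ such that $\alpha_k(n)\ge a$ for all $\tau\le n<t$. Either $\tau=T$ or $\alpha_k(\tau-1)<a$, so $r_k(\tau)\le a\tau+T$. By (9),
$$r_k(t)\le a\tau+T+a(t-\tau)+o(t)=at+o(t).\qquad\square$$

### B.3 Equal Inferior Means

*Proof of Theorem 1(b).* For $k=2$, (2) gives $\rho_1^*=\sigma_1/\sigma_2$, and Proposition B.1 is the result. Let $k\ge3$. By that proposition, every $r_i(t)$ is of exact order $t$.

*Step 1: Replications of system $k$ have a negligible effect on the ratios $D_i/D_j$.* Since the gaps $\Delta_j$ are equal, $h_j(\rho_j)$ is the same increasing function of $\rho_j/\sigma_j^2$ for every $j<k$. When $x(t)=i<k$, Lemma A.2(ii) therefore gives $r_i/\sigma_i^2\le(1+o(1))r_j/\sigma_j^2$. By Lemma A.2(i), $r_i/r_j\to\sigma_i^2/\sigma_j^2$ for all inferior $i,j$. Hence
$$\lambda_i/\lambda_j\to1,\qquad\log(D_i/D_j)=o(t). \tag{10}$$

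Let $Z_t$ be the standardized output at iteration $t$. These variables are independent standard normals, so almost surely $Z_t^2=o(t)$ and $\sum_{u\le t}(1+Z_u^2)=O(t)$. By Lemma B.2 and (10), a replication of $k$ changes each $\log(D_i/D_j)$ by only $o(1)(1+Z_t^2)$.

Let $t_n$ be the $n$th iteration after the initial stage at which an inferior system is simulated, and put $i_n=x(t_n)$. Let $X_n$ be the vector $(\log D_j(t_n))_{j<k}$, computed with $b=k$ and centered to have sum zero. Let $v_i$ be the $i$th unit vector, centered in the same way. With $|\cdot|$ the Euclidean norm, the preceding facts and Lemma B.2 give
$$X_{n+1}=X_n+\xi_nv_{i_n}+R_n,\qquad\sum_{l\le n}|R_l|=o(n),\qquad|X_n|=o(n), \tag{11}$$
where $\xi_n=\psi(d_{i_n},Z_{t_n})$. From some random index $n_0$ on, $b=k$ and coordinate $i_n$ of $X_n$ is a largest one.

The coefficient $d_{i_n}$ is $\mathcal G_{t_n}$-measurable. By Proposition B.1, it eventually lies in a nonrandom interval $[d_-,d_+]\subset(0,\infty)$. Truncate it to that interval in the definition of $\xi_n$, which alters only finitely many $R_n$. Put $c=d_-^2/2$. Given $\mathcal G_{t_n}$, the variable $\xi_n$ then has mean at most $-c$ and a uniformly bounded fourth moment.

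*Step 2: $X_n$ often lies in a bounded set.* The function $W(x)=\sqrt{1+|x|^2}$ is 1-Lipschitz. By concavity of the square root, for $n\ge n_0$,
$$W(X_{n+1})-W(X_n)\le V_n+|R_n|,\qquad V_n=\frac{2\xi_n\max X_n+\xi_n^2}{2W(X_n)} .$$
A centered vector $x\in\mathbb R^{k-1}$ satisfies $\max x\ge|x|/k$. Hence there are positive constants $C,c',C',K$ such that
$$\mathbb E[V_n\mid\mathcal G_{t_n}]\le\frac{C-c|X_n|/k}{W(X_n)}\le-c'+C'\,\mathbb I(|X_n|\le K).$$
Since $|V_n|\le|\xi_n|+\xi_n^2$, the martingale strong law applies. Summing and using (11) gives, uniformly over $n_0\le n'\le n$,
$$c'(n-n')\le C'\sum_{l=n'}^{n-1}\mathbb I(|X_l|\le K)+o(n). \tag{12}$$

*Step 3: Periods of imbalance are short.* Write $Q=\sum_{j<k}q_j$ and fix $\zeta\in(0,c/2)$. Call step $l$ *small* if $-2\zeta<\xi_l<-\zeta$. For $d\in[d_-,d_+]$, we have $\psi(d,0)\le-c$ and $\psi(d,z)\to\infty$ as $z\to\infty$. By continuity and compactness, each step is small with conditional probability at least some constant $\beta>0$.

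Given $n\ge n_0$, let $n'$ be the smallest integer in $[n_0,n]$ such that $Q(t_l)\ge e^{2\zeta}$ for all $n'\le l<n$. At these iterations (3) fails, so $\max_jD_j>e^{2\zeta}\min_jD_j$. A small step therefore leaves the lowered coordinate above the old minimum. After recentering,
$$\min X_{l+1}\ge\min X_l+\zeta/k-|R_l| .$$

Let $J=\lceil k(K+1)/\zeta\rceil$. Let $B_l$ be the event that $|X_l|\le K$ and steps $l,\dots,l+J-1$ are all small. If $B_l$ occurs with $n'\le l\le n-J$, then
$$0\ge\min X_{l+J}\ge1-\sum_{u=l}^{l+J-1}|R_u| .$$
By (11), only $o(n)$ of the events $B_l$ with $n'\le l<n$ can occur.

On the other hand, $\mathbb P(B_l\mid\mathcal G_{t_l})\ge\beta^J\,\mathbb I(|X_l|\le K)$, and $B_l\in\mathcal G_{t_{l+J}}$. The martingale strong law, applied to each residue class of $l$ modulo $J$, gives
$$\beta^J\sum_{l=n'}^{n-1}\mathbb I(|X_l|\le K)\le\sum_{l=n'}^{n-1}\mathbb I(B_l)+o(n)=o(n).$$
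By (12), $n-n'=o(n)$.

*Step 4: Conclusion.* For large $n$ we have $n'>n_0$, so $Q(t_{n'-1})<e^{2\zeta}$. Between $t_{n'-1}$ and $t_n$, each inferior count grows by a factor $1+o(1)$, and $r_k$ does not decrease. Thus $\limsup_nQ(t_n)\le e^{2\zeta}$. Letting $\zeta\downarrow0$ along a sequence gives $\limsup_nQ(t_n)\le1$ almost surely.

With (2) and the lower bound of Proposition B.1, this forces $\boldsymbol\rho(t_n)\to\boldsymbol\rho^*$. Lemma A.2(i) then gives $\limsup_t\rho_j(t)\le\rho_j^*$ for all $j<k$. Using that lower bound once more, $\boldsymbol\rho(t)\to\boldsymbol\rho^*$. □

## REFERENCES

H. Avci, B. L. Nelson, E. Song, and A. Wächter. 2023. Using cache or credit for parallel ranking and selection. *ACM Trans. Model. Comput. Simul.* 33, 4, Article 12.

H. Avci, B. L. Nelson, and A. Wächter. 2021. Getting to "rate-optimal" in ranking & selection. In *Proceedings of the Winter Simulation Conference*.

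A. Bandyopadhyay, S. Juneja, and S. Agrawal. 2024. Optimal top-two method for best arm identification and fluid analysis. In *NeurIPS*. arXiv:2403.09123.

Y. Chen and I. O. Ryzhov. 2019. Complete expected improvement converges to an optimal budget allocation. *Adv. Appl. Probab.* 51, 1, 209–235.

Y. Chen and I. O. Ryzhov. 2023. Balancing optimal large deviations in sequential selection. *Manag. Sci.* 69, 6, 3457–3473.

P. Glynn and S. Juneja. 2004. A large deviations perspective on ordinal optimization. In *Proceedings of the Winter Simulation Conference*. 577–585.

P. Hall and C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

M. Jourdan, R. Degenne, and E. Kaufmann. 2023. An ε-best-arm identification algorithm for fixed-confidence and beyond. arXiv:2305.16041.

Z. Li and Y. Wan. 2026. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

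S. Meyn and R. L. Tweedie. 2009. *Markov Chains and Stochastic Stability* (2nd ed.). Cambridge University Press.

C. Qin, D. Klabjan, and D. Russo. 2017. Improving the expected improvement algorithm. In *NeurIPS*. arXiv:1705.10033.

D. Russo. 2020. Simple Bayesian algorithms for best-arm identification. *Oper. Res.* 68, 6, 1625–1647.

P. L. Salemi, E. Song, B. L. Nelson, and J. Staum. 2019. Gaussian Markov random fields for discrete optimization via simulation: Framework and algorithms. *Oper. Res.* 67, 1, 250–266.

W. You, C. Qin, Z. Wang, and S. Yang. 2023. Information-directed selection for top-two algorithms. In *COLT*. arXiv:2205.12086.
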